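# Time-delay matrix moments of one chaotic cavity with different sets of open channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Wigner-Smith matrices $Q_A$ of a single chaotic cavity are correlated when different sets $A$ of its channels are open. The setting is random matrix theory at fixed energy, with ideal contacts and $\beta=1,2,4$. For finitely many large sets of comparable size, the moments $\mathrm{Tr}\,Q_A^\kappa$ of fixed orders are jointly asymptotically Gaussian, and we give their covariances in closed form. When the channels are opened one by one, the delay times form an explicit Markov chain, and their moments fluctuate like integrals of a Gaussian free field. The covariance of $\mathrm{Tr}\,Q_A$ and $\mathrm{Tr}\,Q_B$ equals the variance of $\mathrm{Tr}\,Q_{A\cup B}$ exactly, whenever that variance is finite.

## Introduction

A wave entering a chaotic cavity is trapped for a time that varies from sample to sample, and random matrix theory describes these variations [1,2]. With $m$ open channels the scattering matrix $S(E)$ is $m\times m$. The proper delay times $\tau_1,\dots,\tau_m$ are the eigenvalues of the Wigner-Smith matrix $Q=-\mathrm iS^\dagger\partial_ES$, measured here in units of the Heisenberg time.

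For ideal contacts, Brouwer, Frahm and Beenakker [3] found the joint law of $S$ and $Q$. It can be written as

$$S=U'U,\qquad Q=U^\dagger\tau U. \tag{1}$$

Here $U$ is a Haar unitary matrix, $U'=U^{\mathsf T}$ for $\beta=1,4$, and $U'$ is an independent Haar unitary matrix for $\beta=2$. The diagonal matrix $\tau$ is independent of $U,U'$. With $\theta=\beta/2$, the rates $\gamma_i=1/\tau_i$ have density proportional to

$$\prod_{i<j}|\gamma_i-\gamma_j|^\beta\prod_i\gamma_i^{\theta m}e^{-\theta\gamma_i}. \tag{2}$$

For $\beta=4$ the entries are $2\times2$ blocks, $\mathsf T$ is the quaternion dual, and Kramers doublets are counted once.

Cunden [4] showed that the moments $\mathrm{Tr}\,Q^\kappa$ are jointly asymptotically Gaussian and found the generating function of their covariances. Higher cumulants are known [5,6], and for $\beta=2$ they are expressed by Hurwitz numbers [7]. There are also results for non-ideal contacts [8], and for the correlations of $\mathrm{Tr}\,Q$ in energy or in an external parameter [9]. Each of these statistics refers to one fixed set of open channels.

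That set can be changed in a given cavity, by widening a contact or by terminating an antenna. Does a cavity with unusually long delays keep them when its opening is enlarged, or moved elsewhere? To our knowledge this question has not been studied. We answer it for all the moments and for arbitrary overlaps between the openings. The covariances of [4] are the case of identical openings.

The closest mathematical results concern overlapping submatrices of Wigner and Wishart matrices [10,11], and Jacobi corners and product processes [12]. Our free field limit is modelled on them. In [10,11] a partial overlap rescales the argument of a single logarithm, whereas here it splits the logarithm in two.

The proof replaces the random $\tau$ by a constant matrix, as in the stub model [13], and undoes this replacement by exact polynomial interpolation. A determinant identity then turns the moments into traces of the kind treated by second-order freeness [14]. We prove the version needed here by Schwinger-Dyson equations, a standard tool on the unitary group [15].

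## Results

Let $A$ be a nonempty subset of $[m]=\{1,\dots,m\}$. We close the other channels with mirrors that return the outgoing amplitude unchanged. Let $P_A$ be the coordinate projection on $A$ and $R_A=1-P_A$. Waves sent in through $A$ produce the total incoming amplitude $V_A=P_A+R_ASV_A$. The scattering and time-delay matrices on $A$ are therefore given by

$$V_A=(1-R_AS)^{-1}P_A,\qquad S_A=P_ASV_A,\qquad Q_A=V_A^\dagger QV_A. \tag{3}$$

For the last formula, differentiate $SV_A=S_A+R_AV_A$, multiply on the left by $(SV_A)^\dagger$, and use $P_A\partial_EV_A=0$. If $S=(\mathrm iK-1)/(\mathrm iK+1)$, the operation (3) takes the principal submatrix of the reaction matrix $K$ on $A$. Channels may be closed in stages or all at once, with the same outcome.

We show below that $(S_A,Q_A)$ again has the law (1)-(2), with $|A|$ channels. (For $S$ alone and $\beta=2$, see [16].) The joint law of the $Q_A$ thus does not depend on $m$, and $A$ may be any finite nonempty subset of $\mathbb N$. Throughout, $\beta\in\{1,2,4\}$ and angle brackets denote expectation.

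Let $n$ be a large parameter and put $\mathcal T_\kappa(A)=n^\kappa\,\mathrm{Tr}\,Q_A^\kappa$. We need the generating function of the large Schröder numbers,

$$\sigma(z)=\tfrac12\Big(1-z-\sqrt{1-6z+z^2}\Big)=z+2z^2+6z^3+\cdots,$$

which solves $z=\sigma(1-\sigma)/(1+\sigma)$. Its branch points are $\lambda_\pm=3\pm2\sqrt2$.

**(I) Arbitrary openings.** *Take finitely many sets depending on $n$, and finitely many fixed orders $\kappa\ge1$. Suppose that for any two of the sets, possibly equal,*

$$|A|/n\to a>0,\qquad |B|/n\to b>0,\qquad |A\cap B|/n\to c .$$

*Then the variables $\mathcal T_\kappa(A)-\langle\mathcal T_\kappa(A)\rangle$ converge jointly, in law and in moments, to a Gaussian vector. We have $\mathrm{Cov}(\mathcal T_\kappa(A),\mathcal T_\ell(B))\to\mathcal C_{\kappa,\ell}/\beta$, where*

$$\sum_{\kappa,\ell\ge1}\frac{\mathcal C_{\kappa,\ell}}{\kappa\ell}\,z^\kappa\zeta^\ell=-2\sum_{\pm}\log\big[1-(1\pm\rho)\,\phi_a(z)\,\phi_b(\zeta)\big], \tag{4}$$

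$$u=a+b-c,\qquad \rho=\frac{cu}{ab},\qquad \phi_a(z)=\frac{a\,\sigma(z/a)}{u-a\,\sigma(z/a)} .$$

Since $1-\rho=(a-c)(b-c)/ab$, the parameter $\rho$ runs from $0$ for disjoint sets to $1$ for nested sets. The first coefficients are

$$\mathcal C_{1,1}=\frac4{u^2},\quad \mathcal C_{2,1}=\frac8{u^2}\Big(\frac2a+\frac1u\Big),\quad \mathcal C_{2,2}=\frac{16}{u^2}\Big(\frac2a+\frac1u\Big)\Big(\frac2b+\frac1u\Big)+\frac{8(1+\rho^2)}{u^4}. \tag{5}$$

More values appear in Table I.

$$\begin{bmatrix}4&24&132\\24&160&936\\132&936&5700\end{bmatrix}\qquad\qquad\begin{bmatrix}1&5&99/4\\5&51/2&255/2\\99/4&255/2&5127/8\end{bmatrix}$$

*Table I. The numbers $\mathcal C_{\kappa,\ell}$, $1\le\kappa,\ell\le3$, for $a=b=1$. Left: identical openings, as in [4]. Right: disjoint openings.*

Now let the opening grow. Write $[an]=\{1,\dots,\lfloor an\rfloor\}$, and let $H_n(\lambda,a)$ count the eigenvalues of $Q_{[an]}^{-1}$ below $n\lambda$. Then

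$$\mathcal T_\kappa([an])=\kappa\int_0^\infty H_n(\lambda,a)\,\lambda^{-\kappa-1}\,\mathrm d\lambda . \tag{6}$$

The wedge $0<a\lambda_-<\lambda<a\lambda_+$ is mapped bijectively onto the upper half-plane by

$$\Omega(\lambda,a)=\tfrac12\Big[a-\lambda+\mathrm i\sqrt{4a\lambda-(a-\lambda)^2}\Big].$$

**(II) Gaussian free field.** *For finitely many pairs $(\kappa,a)$, the centred integrals (6) converge jointly to the same integrals of a centred Gaussian field. The field vanishes outside the wedge. Inside it, its covariance at points with images $\Omega,\Omega'$ is*

$$\frac1{\beta\pi^2}\log\left|\frac{\Omega-\overline{\Omega'}}{\Omega-\Omega'}\right| . \tag{7}$$

The last two results are exact. Let $\mathbb F$ be the real, complex or quaternion numbers for $\beta=1,2,4$. Take independent vectors $g_k,h_k\in\mathbb F^{k-1}$ with density proportional to $e^{-\theta|g|^2}$. Independently, take independent $\chi_k>0$ such that $\chi_k^2$ has density proportional to $t^{\theta(2k-1)}e^{-\theta t}$. Define

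$$W_1=\chi_1^2,\qquad W_k=\begin{pmatrix}W_{k-1}+g_kg_k^\dagger+h_kh_k^\dagger&\chi_kh_k\\ \chi_kh_k^\dagger&\chi_k^2\end{pmatrix}. \tag{8}$$

**(III) Opening one channel at a time.** *The spectra of $Q_{[1]}^{-1},Q_{[2]}^{-1},\dots$ form a Markov chain. They have the same joint law as the spectra of $W_1,W_2,\dots$.*

In this model, opening a channel adds two positive rank-one matrices to $W_{k-1}\oplus0$.

**(IV) The first moment.** *Let $A,B$ be nonempty, $N=|A\cup B|$ and $\beta N>2$. Then*

$$\mathrm{Cov}(\mathrm{Tr}\,Q_A,\mathrm{Tr}\,Q_B)=\mathrm{Var}\,\mathrm{Tr}\,Q_{A\cup B}=\frac4{(N+1)(\beta N-2)} . \tag{9}$$

The value of the variance is known [5]; the new statement is the first equality. It shows that two large disjoint openings of equal size have correlation coefficient tending to $1/4$. Averaging $\mathrm{Tr}\,Q_A$ over many such openings of one cavity removes only three quarters of its variance.

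## Derivation

We prove the exact results first, since the asymptotic ones rely on them. The letter $O$ denotes a Haar distributed orthogonal, unitary or symplectic matrix, for $\beta=1,2,4$ respectively.

**1. Invariance.** In this step the positive diagonal matrix $\tau$ in (1) may have any law.

Consider pairs with $S$ unitary and $Q$ Hermitian, requiring for $\beta=1,4$ that $S$ and $SQ$ be fixed by $\mathsf T$. Closing channels preserves these conditions, because it preserves the symmetry of $S(E)=Se^{\mathrm iEQ}$. As in [3], consider the maps

$$(S,Q)\mapsto(G'SG,\;G^\dagger QG),$$

where $G,G'$ are unitary and $G'=G^{\mathsf T}$ for $\beta=1,4$. They act transitively on the pairs with a given spectrum of $Q$: first reduce to $S=1$, then diagonalize $Q$. The unique invariant law on such an orbit is (1) with $\tau$ fixed.

Let $G,G'$ act only on the first $k$ channels. By (3), they act in the same way on $(S_{[j]},Q_{[j]})$ for every $j\ge k$, and so fix the spectra of these $Q_{[j]}$. Hence

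$$\text{given the spectra of }Q_{[k]},\dots,Q_{[m]},\text{ the pair }(S_{[k]},Q_{[k]})\text{ has the form (1).} \tag{10}$$

In particular, these spectra form a Markov chain as $k$ decreases.

An eigenvalue of $R_AS$ of modulus one requires an eigenvector of $S$ vanishing on $A$, which has probability zero. So the spectral radius of $R_AS$ is almost surely less than one. Using $P_A=1-(R_AS)(R_AS)^\dagger$, we obtain

$$M_A:=UV_AV_A^\dagger U^\dagger=1+\sum_{j\ge1}\big(T_A^j+T_A^{\dagger j}\big),\qquad T_A=UR_AU'. \tag{11}$$

The spectrum of $Q_A$ is the nonzero spectrum of $\tau M_A$.

For $\beta=1,4$ we have $T_A^{\mathsf T}=T_A$, so in all three cases $M_A$ is Hermitian over $\mathbb F$. The substitution $(U,U')\mapsto(OU,U'O^\dagger)$ preserves the law of $(U,U')$, fixes $S$, and conjugates $M_A$ by $O$. Thus the law of $M_A$ is conjugation invariant.

**2. Proof of (III).** Close one channel out of $k+1$, and let $s_0$ be its diagonal entry in $S$. This entry has a uniform phase, and $1-|s_0|^2$ has density proportional to $t^{\theta k-1}$ on $(0,1)$ [2, Eq. (12)].

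By (3), $V_{[k]}^\dagger V_{[k]}$ is the identity plus a positive rank-one matrix with eigenvalue

$$y=\frac{1-|s_0|^2}{|1-s_0|^2}.$$

In the coordinates $y+\mathrm iy'=(1+s_0)/(1-s_0)$, the density of $s_0$ is proportional to $y^{\theta k-1}[(1+y)^2+y'^2]^{-\theta k-1}$. Integrating over $y'$ shows that $y$ has density proportional to

$$y^{\theta k-1}(1+y)^{-2\theta k-1}. \tag{12}$$

By Step 1, closing a channel therefore sends $\tau$ to the nonzero spectrum of

$$\tau\,O\,\mathrm{diag}(1+y,1,\dots,1,0)\,O^\dagger, \tag{13}$$

with $\tau,O,y$ independent.

We compare this with (8). Let $\mathcal W_k(p)$ be the law with density proportional to $(\det W)^pe^{-\theta\mathrm{Tr}W}$ on positive $k\times k$ matrices over $\mathbb F$. The eigenvalues of $\mathcal W_k(\theta k)$ have the law (2) with $m=k$.

Suppose that $W_k\sim\mathcal W_k(\theta k)$, as is true for $k=1$. Dropping the index $k+1$ from $g,h,\chi$, put $W'=W_k+gg^\dagger$ and $\xi=W'^{-1/2}g$. Then

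$$\det W_k=(1-|\xi|^2)\det W',\qquad \mathrm dg=(\det W')^\theta\,\mathrm d\xi .$$

So $W'\sim\mathcal W_k(\theta k+\theta)$, and $\xi$ is independent of $W'$ with density proportional to $(1-|\xi|^2)^{\theta k}$ on the unit ball. Next,

$$\det W_{k+1}=\chi^2\det W',\qquad \mathrm{Tr}\,W_{k+1}=\mathrm{Tr}\,W'+|h|^2+\chi^2,$$

and $\mathrm dW_{k+1}=\chi^{\beta k}\,\mathrm dW'\,\mathrm dh\,\mathrm d(\chi^2)$. Hence $W_{k+1}\sim\mathcal W_{k+1}(\theta k+\theta)$, independently of $\xi$. This completes the induction.

The upper left $k\times k$ block of $W_{k+1}^{-1}$ is $W'^{-1}$, and

$$W_k^{-1}=W'^{-1/2}\Big(1+\frac{\xi\xi^\dagger}{1-|\xi|^2}\Big)W'^{-1/2}.$$

The variable $|\xi|^2/(1-|\xi|^2)$ has the density (12), and the law of $W_{k+1}$ is conjugation invariant. So the spectrum of $W_k^{-1}$ arises from that of $W_{k+1}^{-1}$ by the rule (13).

The spectra of the $W_k$ are Markov, because $g_k$ and $h_k$ are isotropic. The two chains have the same law at $k=m$ and the same backward transitions, which proves (III). Together with (10) and invariance under permutations of the channels, this also shows that closing channels preserves the law (1)-(2).

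**3. Proof of (IV).** We may now assume $A\cup B=[m]$, so that $R_AR_B=0$. Put $\Theta=e^{\mathrm i\varphi R_A/2}$. The substitution $(U,U')\mapsto(U\Theta,\Theta U')$ preserves the law, fixes $T_B$, and multiplies $T_A$ by $e^{\mathrm i\varphi}$.

By (11), averaging over $\varphi$ replaces $\mathrm{Tr}\,Q_A=\mathrm{Tr}\,\tau M_A$ by $\mathrm{Tr}\,\tau$ and leaves $\mathrm{Tr}\,Q_B$ unchanged. We then average in the same way with $R_B$. All the variables are positive, so Tonelli's theorem gives

$$\langle\mathrm{Tr}\,Q_A\,\mathrm{Tr}\,Q_B\rangle=\langle(\mathrm{Tr}\,\tau)^2\rangle,\qquad\langle\mathrm{Tr}\,Q_A\rangle=\langle\mathrm{Tr}\,Q_B\rangle=\langle\mathrm{Tr}\,\tau\rangle=1 .$$

This proves (9).

**4. Reduction to constant $\tau$.** A hat will denote the model with $\tau=1/m$, so that $\hat Q_A=V_A^\dagger V_A/m$. The substitution at the end of Step 1 gives $\langle Q\,|\,S\rangle=1/m$, and hence $\hat Q_A=\langle Q_A\,|\,S\rangle$.

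We first bound the moments. In (2) with $k$ channels, let $\gamma_1$ be the smallest rate and use $|\gamma_j-\gamma_1|\le\gamma_j$. Selberg's integral then gives

$$\Pr(\gamma_{\min}\le\epsilon k)\le\frac{k\,\Gamma(1+\theta)\,\Gamma(2\theta k+1)\,(\epsilon\theta k)^{\theta k+1}}{\Gamma(\theta k+1)\,\Gamma(\theta k+2)\,\Gamma(\theta k+1+\theta)}\le(C\epsilon)^{\theta k+1}.$$

By Jensen's inequality, for each fixed $p\ge1$ and large $|A|$, the operator norms satisfy

$$\langle\|\hat Q_A\|^p\rangle\le\langle\|Q_A\|^p\rangle\le C_p|A|^{-p}. \tag{14}$$

Let $Z_\nu$ be the zonal polynomials over $\mathbb F$, indexed by partitions. They form a basis of the symmetric polynomials and depend only on the nonzero eigenvalues of their argument. We use two classical formulas [17]. For nonnegative Hermitian $m\times m$ matrices $X,X'$ over $\mathbb F$,

$$\int Z_\nu(XOX'O^\dagger)\,\mathrm dO=\frac{Z_\nu(X)Z_\nu(X')}{Z_\nu(1_m)} . \tag{15}$$

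For the law (2) and $\nu_1<\theta m+1$, the gamma integral of the cone of positive matrices gives

$$\langle Z_\nu(\tau)\rangle=Z_\nu(1_m)\prod_{(i,j)\in\nu}\Big(m+i-1-\frac{j-1}\theta\Big)^{-1}. \tag{16}$$

Relabel the union of the sets in (I) as $[N]$, and take $n$ large and any $m\ge N$. By (11) and (15), $\langle Z_\nu(Q_{[N]})\rangle$ equals $\langle Z_\nu(\tau)\rangle$ times a factor that does not depend on the law of $\tau$. Therefore

$$\langle Z_\nu(\hat Q_{[N]})\rangle=\langle Z_\nu(Q_{[N]})\rangle\prod_{(i,j)\in\nu}\Big(1+\frac{i-1-(j-1)/\theta}m\Big). \tag{17}$$

Consider a product of the $\mathcal T_\kappa(A)$ whose orders add up to $r$. By (10) and (11), its conditional expectation given the spectrum of $Q_{[N]}$ is a homogeneous symmetric polynomial of degree $r$ in that spectrum. The coefficients are finite by (14) with $m=N$. The polynomial is the same with and without hats, and does not depend on $m$.

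Expanding it in the $Z_\nu$ and using (17), we obtain the following fact.

*For each large $n$, a centred mixed moment of the $\hat{\mathcal T}_\kappa(A)$ of total order $r$ equals $\Pi_n(n/m)$, where $\Pi_n$ is a polynomial of degree at most $r$. The same moment of the $\mathcal T_\kappa(A)$ equals $\Pi_n(0)$.*

Suppose that $\Pi_n(1/\mu)$ converges for every large integer $\mu$. Lagrange interpolation then shows that the coefficients of $\Pi_n$ converge, so

$$\lim_{n\to\infty}\Pi_n(0)=\lim_{\mu\to\infty}\lim_{n\to\infty}\Pi_n(1/\mu). \tag{18}$$

It remains to study the model with hats for $m=\mu n$, with $\mu$ a fixed large integer. Until the covariance is evaluated in Step 7, traces and determinants are those of complex matrices. The size of $S$ is then $L=m$, or $L=2m$ for $\beta=4$, in which case every $\hat{\mathcal T}_\kappa$ is doubled. We write $\mathrm{tr}=L^{-1}\mathrm{Tr}$.

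**5. A determinant identity.** Drop the index $A$. For small complex $s,x$, put

$$D=(1+x)R,\qquad F=xR-sP,\qquad Y=\begin{pmatrix}D&F\\F&D\end{pmatrix}\begin{pmatrix}S&0\\0&S^{-1}\end{pmatrix}.$$

We claim that

$$\det(1-Y)=\mathcal N\,|\det(1-RS)|^2\,\det\Big(1-\frac{x(1-s)}{1+s+2x}\,V^\dagger V\Big), \tag{19}$$

with the nonrandom factor

$$\mathcal N=(1+x)^{\mathrm{Tr}R}\Big[\frac{(1-s)(1+s+2x)}{1+x}\Big]^{\mathrm{Tr}P}.$$

The matrix $(1-Y)\,\mathrm{diag}(1,S)$ consists of four groups of rows,

$$R\,[1-(1+x)S,\ -x],\qquad P\,[1,\ s],\qquad R\,[-xS,\ S-1-x],\qquad P\,[sS,\ S].$$

Put $t=s/(1-s)+x/(1+x)$ and perform these operations in order:

1. Subtract the third group from the first.
2. Subtract the first block column from the second.
3. Subtract $t$ times the second block column from the first.
4. Subtract $t(1+x)$ times the first group from the third.

With $z_1=(1-s)(1+x)/(1+s+2x)$ and $z_2=x/(1+x)$, the groups become

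$$R\,[1-S,\ 0],\quad \tfrac{1+s+2x}{1+x}P\,[1,\ -z_1],\quad (1+x)R\,[-z_2S,\ S-1],\quad (1-s)P\,[-z_2S,\ S].$$

The scalar factors give $\mathcal N$. A Schur complement evaluates what remains:

$$\det\begin{pmatrix}1-RS&-z_1P\\-z_2S&S-R\end{pmatrix}=\det S\;|\det(1-RS)|^2\,\det(1-z_1z_2VV^\dagger).$$

This proves (19).

The identity has two parameters, and only one is needed to generate the moments. We use the other to make $F$ traceless:

$$x=\frac{|A|\,s}{m-|A|},\qquad F=-(x+s)(P-\mathrm{tr}P),\qquad z=\frac{\mu x(1-s)}{1+s+2x}. \tag{20}$$

The last determinant in (19) is now $\exp\big(-\sum_\kappa z^\kappa\hat{\mathcal T}_\kappa(A)/\kappa\big)$. The inverse function $s(z)$ is analytic on a disc independent of $n$, and converges there as $n\to\infty$.

**6. Traces of reduced words.** A *word* of length $k\ge1$ is a product $w=S^{\epsilon_1}D_1\cdots S^{\epsilon_k}D_k$. Here $\epsilon_j=\pm1$, and the $D_j$ are nonrandom, diagonal, fixed by $\mathsf T$ and uniformly bounded in norm. Call $w$ *reduced* if $\mathrm{tr}D_j=0$ whenever $j<k$ and $\epsilon_j\ne\epsilon_{j+1}$. Call it *cyclically reduced* if this also holds for $j=k$, with $\epsilon_{k+1}=\epsilon_1$.

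For cyclically reduced $w$ and $v$, put

$$[w,v]=\sum\prod_{j=1}^k\mathrm{tr}(D_jD_j'),$$

where the sum runs over the cyclic rotations of $v$ that have the form $D_k'S^{-\epsilon_k}\cdots D_1'S^{-\epsilon_1}$. Let $\eta=0$ for $\beta=2$ and $\eta=1$ otherwise.

*Up to errors $o(1)$, the centred traces of cyclically reduced words of fixed lengths have the mixed moments of Gaussian variables with bilinear covariance*

$$[w,v]+\eta\,[w,v^{\mathsf T}]. \tag{21}$$

For the proof we use concentration on the unitary group [18]. If $\Xi$ is a real function of $S$ that is $1$-Lipschitz in the Hilbert-Schmidt norm, then

$$\Pr(|\Xi-\langle\Xi\rangle|>t)\le2e^{-mt^2/C}. \tag{22}$$

The trace of a word is $O(\sqrt m)$-Lipschitz, so all its centred moments are bounded.

Define the derivation $\partial_XS=XS+\eta SX^{\mathsf T}$. Invariance of the law of $S$ gives $\langle\partial_X\Xi\rangle=0$ for every polynomial $\Xi$ in the entries of $S^{\pm1}$. This holds first for anti-Hermitian $X$, and then for every $X$ by linearity.

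Let $w$ be cyclically reduced. We may assume $\epsilon_1=1$, since $S$ and $S^{-1}$ have the same law. Apply the identity to $w_{ij}\Xi$, with $X$ the matrix unit $e_{ij}$, and sum over $i,j$:

$$\Big\langle\Big(L\,\mathrm{Tr}\,w+\sum\pm\mathrm{Tr}\,w'\,\mathrm{Tr}\,w''+\eta\sum\pm\mathrm{Tr}\,w'''\Big)\Xi\Big\rangle=-\langle\partial_w\Xi\rangle . \tag{23}$$

In the first sum, $w=w'w''$ is cut just before a letter $S$ other than the first, or just after a letter $S^{-1}$. A cut after the last letter gives $\mathrm{Tr}D_k=0$. Every other cut gives the traces of two shorter reduced words. The second sum consists of $k$ traces of words whose form is irrelevant.

*First order.* We show by induction on the length that $\langle\mathrm{tr}\,w\rangle\to0$ for every reduced word. If $w$ is cyclically reduced, take $\Xi=1$ in (23), divide by $L^2$, and use (22). Otherwise $\epsilon_k=-\epsilon_1$, and we split $D_k$ into its traceless and scalar parts. The traceless part gives a cyclically reduced word. In the scalar part the first and last letters cancel under the trace, leaving a shorter reduced word or, for $k=2$, the traceless matrix $D_1$. By (22), the convergence $\mathrm{tr}\,w\to0$ holds in all moments.

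*Second order.* Take $\Xi$ to be a product of centred traces of cyclically reduced words, minus its mean, and divide (23) by $L$. Both sums contribute $o(1)$, since centred traces have bounded moments and $\langle\mathrm{Tr}\,w'\rangle,\langle\mathrm{Tr}\,w''\rangle=o(L)$. Hence

$$\langle\Xi\,\mathrm{Tr}\,w\rangle=-L^{-1}\langle\partial_w\Xi\rangle+o(1). \tag{24}$$

For a factor $\mathrm{Tr}\,v$ in $\Xi$ we have

$$-L^{-1}\partial_w\mathrm{Tr}\,v=\sum\mathrm{tr}(wv_-)-\sum\mathrm{tr}(wv_+)+\eta\,(\text{the same for }v^{\mathsf T}).$$

Here $v_+$ runs over the rotations of $v$ beginning with $S$, and $v_-$ over those ending with $S^{-1}$. Each $wv_+$ is reduced, so its normalized trace tends to zero.

In $wv_-$, split the diagonal matrix at the junction into its traceless and scalar parts. The traceless part gives a reduced word. So does the scalar part, unless the two neighbouring letters cancel, and in that case we repeat the procedure. Only complete cancellations survive, and they give (21). Thus (24) is Wick's recursion up to $o(1)$, which proves the statement.

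**7. Proof of (I).** To expand the logarithm of (19), we need the powers of $RS$ to decay uniformly in $n$.

Let $M(\varphi)$ be the matrix $VV^\dagger$ computed from $e^{\mathrm i\varphi}S$. As in (11), its Fourier coefficients of positive index are the powers $(RS)^j$. Since $RS$ is a contraction, Parseval's identity gives, for every unit vector $e$,

$$k\,\|(RS)^ke\|^2\le\sum_{j\ge1}\|(RS)^je\|^2\le\int_0^{2\pi}\|M(\varphi)\|^2\,\frac{\mathrm d\varphi}{2\pi}.$$

The matrices $e^{\mathrm i\varphi}S$ and $S$ have the same law, so (14) yields $\langle\|(RS)^k\|^2\rangle\le C/k$. From here on, constants may depend on $\mu$.

Fix $k_0$ with $\langle\|(RS)^{k_0}\|\rangle\le1/8$ for all large $n$. By (22), the event $\mathcal E=\{\|(RS)^{k_0}\|\le1/4\}$ fails with exponentially small probability. At $z=0$ we have $Y=\mathrm{diag}(RS,RS^{-1})$, so $\|Y^{k_0}\|=\|(RS)^{k_0}\|$. On $\mathcal E$, and for $z$ in a small fixed disc, it follows that $\|Y^{k_0}\|\le1/2$. Hence $\|Y^k\|\le Cq^k$ with $q<1$.

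Taking Taylor coefficients of the logarithm of (19), we find that on $\mathcal E$

$$\hat{\mathcal T}_\kappa(A)=\kappa[z^\kappa]\log\mathcal N+\sum_{k\ge1}\Delta_k,\qquad\Delta_k=\frac\kappa k\,[z^\kappa]\,\mathrm{Tr}\,Y^k. \tag{25}$$

For two points of $\mathcal E$, write $Y^k-\tilde Y^k=\sum_jY^j(Y-\tilde Y)\tilde Y^{k-1-j}$. With Cauchy's estimate, this shows that $\Delta_k$ is $Cq^k\sqrt m$-Lipschitz on $\mathcal E$.

Extend $\sum_{k>J}\Delta_k$ from $\mathcal E$ to a $Cq^J\sqrt m$-Lipschitz function on the whole ensemble. By (22), its centred $p$-norm is at most $C_pq^J$. With this extension, the difference of the two sides of (25) vanishes on $\mathcal E$ and has $2p$-norm $O(n)$, by (14). Its $p$-norm therefore tends to zero. So, in computing centred moments, we may truncate (25) at $k=J$, let $n\to\infty$, and then let $J\to\infty$.

The trace $\mathrm{Tr}\,Y^k$ is a sum over cyclic sequences of $k$ signs. Each term has $D$ between equal signs and $F$ between opposite signs. By (20) all these words are cyclically reduced, so Step 6 applies and the limit is Gaussian.

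Use primes for the quantities attached to $(B,\zeta)$. As $n\to\infty$,

$$\mathrm{tr}\,DD'\to d=(1+x)(1+x')\Big(1-\frac u\mu\Big),\qquad \mathrm{tr}\,FF'\to f=(x+s)(x'+s')\Big(\frac c\mu-\frac{ab}{\mu^2}\Big),$$

where now $x=as/(\mu-a)$ and $x'=bs'/(\mu-b)$.

Words of different lengths are asymptotically uncorrelated. For each word in $\mathrm{Tr}\,Y^k$ and each of the $k$ rotations, exactly one word in $\mathrm{Tr}\,Y'^k$ contributes to $[w,v]$. It pairs $D$ with $D'$ and $F$ with $F'$, so the total is

$$k\,\mathrm{Tr}\begin{pmatrix}d&f\\f&d\end{pmatrix}^k=k\big[(d+f)^k+(d-f)^k\big].$$

Up to rotation, $\mathsf T$ permutes the words in $\mathrm{Tr}\,Y'^k$, so (21) multiplies this by $1+\eta$. For $\beta=4$ we divide by four to count doublets once. In all three cases the resulting factor is $2/\beta$.

We now sum over $k$ with weight $k^{-2}$. The series converges uniformly near $z=\zeta=0$, since $|d\pm f|<1$ there. The limiting covariance of $\hat{\mathcal T}_\kappa(A)$ and $\hat{\mathcal T}_\ell(B)$ is therefore

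$$-\frac{2\kappa\ell}\beta\,[z^\kappa\zeta^\ell]\,\log\big[(1-d)^2-f^2\big]. \tag{26}$$

Finally let $\mu\to\infty$. The relation (20) tends to $z=as(1-s)/(1+s)$, so $s\to\sigma(z/a)$ and $s'\to\sigma(\zeta/b)$. Uniformly near the origin,

$$\mu(1-d\mp f)\to u-as-bs'\mp css'=\frac{(u-as)(u-bs')}u\,\big[1-(1\pm\rho)\phi_a(z)\phi_b(\zeta)\big].$$

Factors that depend on at most one of $z,\zeta$ do not contribute to (26). By (18), all centred mixed moments of the $\mathcal T_\kappa(A)$ converge to those of a Gaussian vector with the covariance given by (4). This proves (I).

**8. Proof of (II).** Let $a\le b$. For nested sets, $u=b$ and $\rho=1$. With $\psi_a=\sqrt2\,\phi_a$, the right side of (4) is $2\sum_k\psi_a(z)^k\psi_b(\zeta)^k/k$.

We have $z=3-(1+\sigma)-2/(1+\sigma)$. Hence $a\sigma(z/a)$ maps the Riemann sphere cut along $[a\lambda_-,a\lambda_+]$ onto the disc $|\Omega+a|<\sqrt2\,a$. Its boundary value from above is $\Omega(\lambda,a)$. These discs increase with $a$, and the real Möbius map $\Omega\mapsto\sqrt2\,\Omega/(b-\Omega)$ sends the disc of index $b$ onto the unit disc.

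So $|\psi_a|\le1$, and $|\psi_b|=1$ on its cut. Cauchy's formula gives, for $\kappa\ge1$,

$$[z^\kappa]\psi_a^k=\frac1\pi\int_{a\lambda_-}^{a\lambda_+}\mathrm{Im}\big[\psi_a(\lambda+\mathrm i0)^k\big]\,\lambda^{-\kappa-1}\,\mathrm d\lambda,$$

and likewise for $\psi_b$. For the boundary values $\psi,\psi'$ of $\psi_a,\psi_b$,

$$2\sum_{k\ge1}\frac{\mathrm{Im}(\psi^k)\,\mathrm{Im}(\psi'^k)}k=\log\left|\frac{\psi-\overline{\psi'}}{\psi-\psi'}\right|=\log\left|\frac{\Omega-\overline{\Omega'}}{\Omega-\Omega'}\right| .$$

The series converges uniformly if $a<b$, and in mean square if $a=b$. The last equality holds because the Möbius map is real. Thus $\mathcal C_{\kappa,\ell}/\beta$ is the integral of (7) against $\kappa\ell\,\lambda^{-\kappa-1}\lambda'^{-\ell-1}$, and (II) follows from (I).

## Checks

For $a=b=c=1$ we have $\phi_1=z+3z^2+11z^3+\cdots$, and (4) gives the left half of Table I. These values agree with [4], where they were obtained by another method and tested numerically.

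The nested case can be checked without Steps 5 to 7. For $\beta=2$ and $2\le k<N$, formulas (15) and (16) give

$$\big\langle\mathrm{Tr}\,Q_{[k]}^2\,\big|\,\mathrm{spec}\,Q_{[N]}\big\rangle=\frac{\alpha+\alpha^{-1}}2\,\mathrm{Tr}\,Q_{[N]}^2+\frac{\alpha-\alpha^{-1}}2\,(\mathrm{Tr}\,Q_{[N]})^2,$$

where $\alpha=(k+1)(N-1)/[(k-1)(N+1)]$. Take $A=[an]$ and $B=[bn]$. To leading order, the conditional mean of $\mathcal T_2(A)$ then fluctuates as $\mathcal T_2(B)+4(1/a-1/b)\mathcal T_1(B)$. Inserting the covariances of [4] gives

$$\mathcal C_{2,1}=\frac{16}{ab^2}+\frac8{b^3},\qquad\mathcal C_{2,2}=\frac{96}{ab^3}+\frac{64}{b^4},$$

in agreement with (5) for $u=b$ and $\rho=1$.

## Conclusions

The Gaussian family found in [4] extends to a Gaussian field indexed by the large openings of one cavity. Its covariance (4) is built from the same Schröder series that gives the averages. Along a growing opening it reduces to the Gaussian free field, tested against inverse powers of the rate. Openings with no channel in common remain correlated, as (9) shows exactly.

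We have treated ideal contacts at a single energy, and moments of fixed order. The chain (8) offers a starting point for finer questions, such as the motion of the longest delay time as the contact widens. Equation (9) could be tested in a microwave cavity by terminating different sets of well-matched antennas, provided absorption is negligible.
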